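\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\normal{{\sf N}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\de{{\rm d}}
\def\Reg{{\sf Regret}}
\def\mmse{{\sf mmse}}
\def\snr{{\sf snr}}
\def\lev{{\rm lev}}
\def\Ralg{R_{\rm alg}}
\def\Ropt{R_{\rm opt}}
\def\cP{{\cal P}}
\def\cH{{\cal H}}
\def\cG{{\cal G}}
\def\cV{{\cal V}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}
\def\hth{\widehat{\theta}}
\def\eps{\varepsilon}

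\title{The Exact Statistical and Computational Limits of\\ Feature-Based Pricing in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a firm that prices a stream of products, each described by $d$ features, over a horizon $T$ that is comparable to $d$. Valuations are linear in the features up to noise, the coefficients are unknown, and the firm sees only whether each price is accepted. In this regime a constant fraction of the revenue is lost to learning, so bounds on the order of the regret cannot tell policies apart. For Gaussian features and independent coefficients, we determine the optimal regret up to $o(d)$, with and without a limit on computation.

We propose an episodic policy, called Planned Message Passing (PMP), whose running time is linear in the size of the data. Its regret is given by a variational problem that does not involve $d$. We prove, with no hardness assumption, that no policy that reads the features through $o(d/\log d)$ matrix--vector products can do better. A second variational problem gives the Bayes-optimal regret over all policies. The two values agree for Gaussian coefficients and log-concave noise, where PMP is also minimax optimal. They differ when only a small fraction $s_0/d$ of the coefficients are nonzero. Both are then explicit multiples of $s_0\log(d/s_0)$, set by the cheapest price of mutual information for unrestricted policies and by the cheapest price of Fisher information for PMP.
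\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who does not know what customers will pay uses every price both to earn revenue and to run an experiment. How much revenue to give up for the experiment is the basic question of dynamic pricing with learning~\cite{Rot74,dB15}. The exact answer is a dynamic program over the seller's beliefs, and it has been worked out only in models with very few unknowns.

Javanmard and Nazerzadeh~\cite{JN19} brought this question to high dimensions. In their model, a product with features $x\in\reals^d$ has market value
$$\theta\cdot x+\alpha_0+z\,,$$
where $z$ is noise with a known distribution and $\theta$ has $s_0$ nonzero entries. Their RMLP policy estimates $\theta$ once per episode, prices as if the estimate were correct, and has regret $O(s_0\log d\cdot\log T)$. They were motivated by marketplaces where the number of features rivals or exceeds the number of sales.

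When sales are scarce, however, a bound on the order of the regret does not say how to price. If $T$ is comparable to the number of sales needed to learn $\theta$, then the best policy and the policy that never learns both have regret of order $T$. What distinguishes them is the fraction of revenue lost. In this work we compute the smallest possible fraction, describe the prices that achieve it, and determine how much of it is within reach of fast iterative algorithms.

We let $d\to\infty$ with $T/d\to\tau$. The seller's knowledge is summarized by a \emph{level} $u\in[0,1]$, the share of the variance of $\theta\cdot x$ that she cannot yet predict. A \emph{plan} $\mu$ records how long she stays at each level and which prices she posts there. The plan supplies an amount $J_\mu(u)$ of Fisher information at level $u$, and the distribution of the coefficients demands an amount $\snr(u)$. Our results are as follows.
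\begin{itemize}
\item If supply meets demand \emph{at every level} on the way down, then the plan can be carried out in time $O(Td)$, to any fixed accuracy, by a policy that we call Planned Message Passing (Theorem~\ref{thm:upper}).
\item No policy that reads the features through $o(d/\log d)$ matrix--vector products beats the best such plan, whatever it computes between products (Theorem~\ref{thm:query}). With $d$ products one can run any policy, so this range is sharp up to a logarithm.
\item The Bayes-optimal regret over all policies is that of the best plan in which supply meets demand \emph{on average over intervals of levels} (Theorem~\ref{thm:bayes}).
\item For Gaussian coefficients and log-concave noise the two conditions coincide, and the linear-time policy is Bayes and minimax optimal (Theorem~\ref{thm:dense}). For sparse coefficients they do not. As $s_0/d\to0$, the two regrets become
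$$s_0\log\frac d{s_0}\cdot\min_p\frac{\Delta(p)}{I(p)}\qquad\text{and}\qquad s_0\log\frac d{s_0}\cdot\min_p\frac{2\Delta(p)}{J_1(p)}\,,$$
and the second, which is that of PMP, is strictly larger (Theorem~\ref{thm:sparse}). Here $\Delta(p)$, $I(p)$ and $J_1(p)$ are the regret, the mutual information and the Fisher information of one period at the fixed price $p$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} sets up the model and the two variational problems. Section~\ref{sec:policy} describes the PMP policy and Section~\ref{sec:regret} states its regret. Section~\ref{sec:lower} gives the matching lower bound and the optimal regret of unrestricted policies. Section~\ref{sec:sparsity} compares the two values. The theorems are proved in Section~\ref{sec:proofs}, using propositions whose proofs are in the appendix.

\subsection{Related Work}
This paper draws on dynamic pricing and on exact asymptotics in high dimensional statistics.
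\begin{description}
\item{{\bf Dynamic Pricing and Learning.}}
\begin{itemize}
\item\emph{Feature-based Models.} Xu and Wang~\cite{XW21} obtained regret $O(d\log T)$ for known noise and arbitrary features, and Ban and Keskin~\cite{BK21} treated sparse models with unknown price sensitivity. Optimal rates are now known, up to logarithms, in several models with unknown noise~\cite{TGMP24,CDFW26,XW26} and in the noiseless model~\cite{LPS21}. These results concern the order of the regret and are informative when $T$ is much larger than the effective dimension.
\item\emph{Bayesian Approach.} Bayesian experimentation with prices has been analyzed in depth when there are two prices or two candidate demand curves~\cite{Rot74,KR99,HKZ12}. The closest high-dimensional result that we know is by Singhvi, Zou and Bhattacharjee~\cite{SZB26}, who compute the Bayes regret of Gaussian linear bandits with $T$ proportional to $d$. In their model all policies learn at the same speed to leading order, and greedy selection is optimal. Here the speed depends on the prices, and the posterior is not Gaussian. Our variational problems resemble the program of Graves and Lai~\cite{GL97} for fixed dimension, with one information constraint for each level.
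\end{itemize}

\item{{\bf High Dimensional Statistics.}}
\begin{itemize}
\item\emph{Exact errors.} For non-adaptive data, the limiting Bayes error is known in linear~\cite{RP19} and generalized linear models~\cite{BKMMZ19}, and it has an all-or-nothing transition for very sparse signals~\cite{RXZ19,LBM20}. Proposition~\ref{pro:law} gives the limiting error when the thresholds are chosen adaptively. Its proof adds one observation at a time, as in~\cite{RP19}, and uses a Hamilton--Jacobi equation, as proposed by Mourrat~\cite{Mou21}.
\item\emph{Message passing.} The update in PMP is Rangan's generalized approximate message passing~\cite{Ran11}, which we analyze by the conditioning technique of~\cite{Bol14,BM11}. Kamilov et al.~\cite{KBAU12} combined this algorithm with adaptive thresholds for 1-bit compressed sensing.
\item\emph{Limits of iterative algorithms.} Celentano, Montanari and Wu~\cite{CMW20}, and Montanari and Wu~\cite{MW24}, showed that message passing is the best estimator among first-order methods with a \emph{bounded} number of Lipschitz iterations. Simchowitz, El Alaoui and Recht~\cite{SER18} allowed arbitrary adaptive matrix--vector products and proved a logarithmic lower bound for principal component analysis. Theorem~\ref{thm:query} allows arbitrary computation and nearly $d$ products. To our knowledge, this range is new even for estimation from non-adaptive data.
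\end{itemize}
\end{description}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $G,G',G''$ denote standard normal variables that are independent of everything else. We let $H(q)=-q\log q-(1-q)\log(1-q)$, and write $o_P(1)$ for a quantity that tends to zero in probability. Positive constants $c,C$ do not depend on $d$ and may change from line to line.

\section{Choice model}\label{sec:model}
Fix $\tau>0$ and let $T=\lfloor\tau d\rfloor$. In period $t\le T$ the seller sees a feature vector $x_t\in\reals^d$ and posts a price $p_t\in\cP=[0,\bar p]$. She then observes
\begin{align}\label{eq:model}
y_t=\ind(\theta\cdot x_t+\alpha_0+z_t\ge p_t)
\end{align}
and collects $p_ty_t$. The noises $z_t$ are independent with distribution function $F$. A policy chooses $p_t$ from $x_t$, the history $\cH_t$ of the earlier periods, and an independent seed $\omega_t$, uniform on $[0,1]$. We denote by $X\in\reals^{T\times d}$ the matrix with rows $x_t$.

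If $\theta\cdot x_t$ equals $m$, or is normal with mean $m$ and variance $u$, then price $p$ sells with respective probability
$$D(p,m)=1-F(p-\alpha_0-m)\,,\qquad D_u(p,m)=\E\,D(p,m+\sqrt u\,G)\,.$$

\subsection{Technical assumptions}
The following assumptions are in force throughout. The seller knows $\alpha_0$, $F$ and $P_0$.

\begin{assumption}\label{ass:noise}
The noise has a density $F'$ with $(F')^2\le\bar J\,F(1-F)$ for a constant $\bar J$.
\end{assumption}
In words, one sale carries bounded Fisher information. Normal, logistic and Laplace noise qualify, as do their finite mixtures. Log-concavity is not required.

\begin{assumption}\label{ass:prior}
The vectors $x_t$ are independent $\normal(0,\id_d)$. Further, $\theta=\Theta/\sqrt d$, where the entries of $\Theta$ are independent draws from a subgaussian distribution $P_0$ with mean $0$ and variance $1$. Features, coefficients and noises are mutually independent.
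\end{assumption}
Thus $\|\theta\|\to1$. This differs from the bounded features and bounded $\|\theta\|_1$ of~\cite{JN19}. We normalize in $\ell_2$ so that many small coefficients can jointly explain a fixed share of the valuations.

The distribution $P_0$ enters through the scalar observation $Z=\lambda\Theta_1+\sqrt\lambda\,G$. Let
$$\chi_\lambda(z)=\E[\Theta_1\,|\,Z=z]\,,\qquad\mmse(\lambda)=\E(\Theta_1-\chi_\lambda(Z))^2\,.$$
The function $\mmse$ is a continuous, strictly decreasing bijection from $[0,\infty)$ to $(0,1]$; see~\cite{GWSV11}. We call its inverse $\snr$. For normal $P_0$, we have $\snr(u)=1/u-1$.

\subsection{Clairvoyant policy and performance metric}
A seller who knows $\theta$ maximizes $pD(p,\theta\cdot x_t)$. Her expected revenue per period tends to $r^*=\E\max_{p\in\cP}pD(p,G)$. The regret of a policy $\pi$ is
$$\Reg_\pi(T;\theta)=\E\bigg[\sum_{t=1}^T\Big(\max_{p\in\cP}pD(p,\theta\cdot x_t)-p_ty_t\Big)\,\bigg|\,\theta\bigg]\,,\qquad\Reg_\pi(T)=\E\,\Reg_\pi(T;\theta)\,.$$

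\subsection{Plans}
A triple $(v,m,p)$ describes a period in which the seller believes that $\theta\cdot x_t\sim\normal(m,v)$ and posts $p$. We call $v$ its \emph{level}. When she later reaches a level $u\le v$, she can predict the value of the same product better, and the old sale becomes more informative. Its expected Fisher information is then
\begin{align}\label{eq:J}
J(v,m,p;u)=\E\bigg[\frac{(\partial_mD_u)^2}{D_u(1-D_u)}\big(p,\,m+\sqrt{v-u}\,G\big)\bigg]\,,\qquad0<u\le v\,.
\end{align}
We set $J(v,m,p;u)=0$ for $u>v$, and write $J_1(p)=J(1,0,p;1)$.

\begin{definition}\label{def:plan}
A \emph{plan} is a measure $\mu$ of mass $\tau$ on triples $(v,m,p)\in[0,1]\times\reals\times\cP$, under which the conditional law of $m$ given $v$ is $\normal(0,1-v)$. Let $\lev(\mu)$ be the support of its $v$-marginal, and put
$$R(\mu)=\int\big(r^*-pD_v(p,m)\big)\,\de\mu\,,\qquad J_\mu(u)=\int J(v,m,p;u)\,\de\mu\,.$$
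The plan is \emph{gradual} if
\begin{align}\label{eq:gradual}
J_\mu(u)\ge\snr(u)\qquad\text{for all }u\in(\min\lev(\mu),1]\,,
\end{align}
and it is \emph{feasible} if
\begin{align}\label{eq:feasible}
\int_u^w\big(J_\mu(u')-\snr(u')\big)\,\de u'\ge0\qquad\text{for all }u\in\lev(\mu),\ w\in[u,1]\,.
\end{align}
We denote by $\Ralg(\tau)$ and $\Ropt(\tau)$ the infimum of $R(\mu)$ over gradual and over feasible plans, respectively.
\end{definition}
Gradual plans are feasible, so $\Ropt\le\Ralg$. A feasible plan may jump over levels where information is short, provided that it lands where a surplus makes up the deficit.

\section{A Planned Message Passing (PMP) Policy}\label{sec:policy}

The policy runs in episodes $n=0,\dots,N$. Its input is a \emph{schedule}, which consists of lengths $\tau_n\ge0$ with $\sum_n\tau_n\ge\tau$ and continuous pricing rules $\pi_n:\reals\times[0,1]\to\cP$. The schedule does not depend on $d$. It determines levels $u_n$ through $\lambda_0=0$, $u_0=1$ and
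\begin{align}\label{eq:SE}
\lambda_{n+1}=\sum_{i=0}^n\tau_i\,\E\,J\big(u_i,M_i,\pi_i(M_i,\omega);u_n\big)\,,\qquad u_{n+1}=\mmse(\lambda_{n+1})\,,
\end{align}
where $M_i\sim\normal(0,1-u_i)$ and $\omega$ is an independent uniform variable. We require that $\lambda_0<\lambda_1<\dots<\lambda_N$.

\begin{algorithm}[t]
\caption{\bf PMP policy for dynamic pricing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a schedule $(\tau_n,\pi_n)_{n\le N}$; feature vectors $x_t$, arriving over time
\ENSURE prices $p_1,\dots,p_T$
\STATE $\hth^0\leftarrow0$. All scores $g^n_t$ are zero until they are assigned.
\FOR{each episode $n=0,1,\dots,N$}
\STATE For the next $\lceil\tau_nd\rceil$ periods, post $p_t\leftarrow\pi_n(\hth^n\cdot x_t,\omega_t)$. Stop after period $T$.
\STATE For every period $t$ so far, set
$$M^n_t\leftarrow\hth^n\cdot x_t-u_n\,g_t^{n-1}\,,\qquad g^n_t\leftarrow\psi_{u_n}(M^n_t,p_t,y_t)\,.$$
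\STATE Update the estimate, applying $\chi$ to each coordinate:
$$Z^{n+1}\leftarrow d^{-1/2}X^\sT g^n+\lambda_{n+1}\sqrt d\,\hth^n\,,\qquad\hth^{n+1}\leftarrow d^{-1/2}\chi_{\lambda_{n+1}}(Z^{n+1})\,.$$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses the score of a sale,
$$\psi_u(m,p,y)=\partial_m\log\big(yD_u(p,m)+(1-y)(1-D_u(p,m))\big)\,.$$
Like RMLP, it holds one estimate throughout an episode. It differs in three ways.
\begin{itemize}
\item\emph{Experimentation:} The pricing rule changes with the episode and is chosen for its information as well as its revenue.
\item\emph{Reuse of data:} All past sales are scored again after each episode. Discarding them would change the leading term of the regret.
\item\emph{Cost:} An episode takes one product with $X$, one with $X^\sT$, and $O(d)$ evaluations of fixed scalar functions. The total is $O(NTd)$ operations.
\end{itemize}

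\section{Regret analysis}\label{sec:regret}

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For every $\tau>0$ and $\eps\in(0,1)$, there is a schedule with $O(1/\eps)$ episodes for which
$$\limsup_{d\to\infty}\frac1d\,\Reg_{\rm PMP}(T)\le\Ralg(\tau)+\eps\,.$$
\end{theorem}

The proof is in Section~\ref{proof:upper} and has two steps.
\begin{enumerate}
\item Although each price depends on all earlier data, $\theta\cdot x_t$ behaves in episode $n$ like $\hth^n\cdot x_t$ plus independent normal noise of variance $u_n$.
\item We add a short opening phase at a fixed price to a gradual plan. Supply then exceeds demand by a margin at every level, and recursion~\eqref{eq:SE} passes through all levels of the plan in $O(1/\eps)$ steps.
\end{enumerate}

\subsection{Comparison with myopic pricing}
Once the lowest level $u$ is fixed, finding the best gradual plan is a linear program. Plans with levels in $[u,1]$ form a weakly compact convex set. For a continuous multiplier $\beta\ge0$ on constraint~\eqref{eq:gradual}, the Lagrangian is linear and continuous on this set. Sion's minimax theorem therefore gives, with $M_v\sim\normal(0,1-v)$,
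\begin{align*}
\tau r^*-\Ralg(\tau)=\sup_{0<u\le1}\ \inf_{\beta\ge0}\bigg\{\tau\max_{u\le v\le1}\E\max_{p\in\cP}\Big[pD_v(p,M_v)+\int_u^vJ(v,M_v,p;w)\beta(w)\,\de w\Big]\\
-\int_u^1\snr(w)\beta(w)\,\de w\bigg\}\,.
\end{align*}
A myopic seller maximizes only the first term in the square brackets. The second term values a sale by the information it will provide at each level still to come.

\section{Lower bounds on regret}\label{sec:lower}

\subsection{Policies with a limited number of matrix--vector products}

\begin{definition}\label{def:query}
A \emph{$k$-query policy} learns about $X$ only through $k$ products of the form $Xf$ or $X^\sT g$. The types and times of the products are fixed in advance. Each vector $f$ or $g$, and each price, is an arbitrary measurable function of the seeds, the earlier products and the earlier sales.
\end{definition}

A product may involve rows of future periods, which only strengthens the lower bound. PMP makes $2N$ queries. The class also contains episodic policies whose estimates come from proximal gradient descent, power iteration or Langevin sampling, with two queries per iteration. In particular, it contains the gradient-based implementations of RMLP. It does not contain every polynomial-time policy when $k$ is small.

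\begin{theorem}[Computational Lower Bound]\label{thm:query}
If $k=o(d/\log d)$, then every sequence of $k$-query policies satisfies
$$\liminf_{d\to\infty}\frac1d\,\Reg_\pi(T)\ge\Ralg(\tau)\,.$$
\end{theorem}

An induction over the queries would have to control errors across nearly $d$ steps. The proof, in Section~\ref{proof:query}, avoids it as follows.
\begin{enumerate}
\item Each query links the coefficients to the valuations through a single scalar. We guess all these scalars to polynomial precision, which costs a factor $e^{O(k\log d)}=e^{o(d)}$ in probability.
\item Given the guess, the policy faces two independent product experiments, one on coefficients and one on periods. Deviations there have probability $e^{-cd}$, which pays for the guess.
\item For a level $w$, we examine only the first query that takes the policy below $w$. The first experiment shows that the signal collected by then is at least $\snr(w)$. The second shows that it is at most $J_\mu(w)$.
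\end{enumerate}

\subsection{Unrestricted policies}

\begin{theorem}[Bayes-Optimal Regret]\label{thm:bayes}
With the infimum taken over all policies,
$$\lim_{d\to\infty}\frac1d\,\inf_\pi\Reg_\pi(T)=\Ropt(\tau)\,.$$
\end{theorem}

The proof is in Section~\ref{proof:bayes}. Its main steps are these.
\begin{enumerate}
\item Any policy can be changed on $o(d)$ periods so that its posterior for $\theta\cdot x_t$ is nearly normal in most periods.
\item We introduce a noisy observation of $\theta$ that the seller does not see, and compute its likelihood in two ways. This gives a Hamilton--Jacobi equation along each sample path, whose solution expresses the seller's level in terms of her past prices.
\item The solution shows that every policy follows a feasible plan. It also shows that a seller with a short head start never falls behind a given feasible plan.
\end{enumerate}

\section{Role of sparsity}\label{sec:sparsity}

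For dense coefficients and the log-concave noise considered in~\cite{JN19}, fast computation costs nothing. The result then also holds for the worst-case regret.

\begin{theorem}\label{thm:dense}
Let $P_0=\normal(0,1)$, and let $F$ and $1-F$ be log-concave. Then $\Ropt(\tau)=\Ralg(\tau)$ for all $\tau$. Moreover, with $\Omega_d=\{\theta:\,|\|\theta\|-1|\le d^{-1/4}\}$,
$$\lim_{d\to\infty}\frac1d\,\inf_\pi\sup_{\theta\in\Omega_d}\Reg_\pi(T;\theta)=\Ralg(\tau)\,,$$
and PMP comes within any $\eps>0$ of this value.
\end{theorem}

We next take $P_0$ to have mass $\rho/2$ at each of $\pm\rho^{-1/2}$ and the rest at zero. About $s_0=\rho d$ features are then relevant. Put $\ell=\rho\log(1/\rho)$, so that $\ell d=s_0\log(d/s_0)$. For a fixed price $p$, let
$$\Delta(p)=r^*-pD_1(p,0)\,,\qquad I(p)=H(D_1(p,0))-\E\,H(D(p,G))\,.$$
These are the limiting regret of one period and the limiting mutual information between $\theta\cdot x_t$ and $y_t$.

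\begin{theorem}\label{thm:sparse}
Suppose that $\min_p\Delta(p)>0$, and fix $B\ge4/\min_pJ_1(p)$. Then
$$\lim_{\rho\to0}\frac{\Ropt(B\ell)}{\ell}=\min_{p\in\cP}\frac{\Delta(p)}{I(p)}\ <\ \min_{p\in\cP}\frac{2\Delta(p)}{J_1(p)}=\lim_{\rho\to0}\frac{\Ralg(B\ell)}{\ell}\,.$$
\end{theorem}

Here $T\approx Bs_0\log(d/s_0)$ is much smaller than $d$, and the limit $\rho\to0$ is taken after $d\to\infty$. The condition on $\Delta$ says that no single price is optimal for all products.

In both cases a near-optimal plan posts one price, regardless of the features, until enough information has been bought. It then learns $\theta$ almost completely. The right opening price minimizes regret per unit of information. An interior myopic price has $\Delta'(p)=0$, so it fails to minimize the ratio whenever the information has a nonzero derivative there. Which kind of information matters depends on the seller's computing budget.

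\section{Proof of Theorems}\label{sec:proofs}

We begin with the properties of $J$ that are used throughout. For $0\le u\le v$ let
$$K(v,m,p;u)=\frac12\int_u^vJ(v,m,p;w)\,\de w\,,$$
and let $K=0$ for $u>v$. Define $K_\mu=\int K\,\de\mu$ and $\varphi(u)=\frac12\int_u^1\snr(w)\,\de w$.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] On $\{0<u\le v\}$, the function $J$ is continuous, takes values in $(0,\bar J]$, and is strictly decreasing in $u$.
\item[(b)] For $0\le u\le v$, we have $K(v,m,p;u)=H(D_v(p,m))-\E\,H(D_u(p,m+\sqrt{v-u}\,G))$.
\item[(c)] If $F$ and $1-F$ are log-concave, then $uJ(v,m,p;u)$ is nondecreasing in $u\in(0,v]$.
\item[(d)] If $V\sim\normal(0,u)$ and $\prob(y=1|V)=D(p,m+V)$, then $\psi_u(m,p,y)=\E[V|y]/u$, and this variable has second moment $J(u,m,p;u)$. For $u,\lambda>0$, the functions $\psi_u$ and $\chi_\lambda$ are continuous and grow at most linearly.
\end{enumerate}
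\end{lemma}
Lemma~\ref{lem:J} is proved in Appendix~\ref{app:J}. By (a), $J_\mu(u)$ is nonincreasing in $u$ and upper semicontinuous in $\mu$ under weak convergence.

To \emph{refine} a part of a plan to a level $u$, no larger than any of its levels, we replace each $(v,m,p)$ by $(u,m+\sqrt{v-u}\,G,p)$. The result is again a plan. The regret of the refined part is unchanged, and so is its contribution to $J_\mu(w)$ for $w\le u$. We also fix a price $p_0\in\cP$ and write $J_0=J_1(p_0)>0$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

\begin{proposition}\label{pro:SE}
Run all episodes of PMP to completion. The revenue of episode $n$, divided by $d$, converges in probability to $\tau_n\E[pD_{u_n}(p,M_n)]$, where $M_n\sim\normal(0,1-u_n)$ and $p=\pi_n(M_n,\omega)$. This remains true if $\theta$ is any function of $\Theta$ with $\|\theta-\Theta/\sqrt d\|=o_P(1)$.
\end{proposition}
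We prove Proposition~\ref{pro:SE} in Appendix~\ref{app:SE}.

Take a gradual plan $\mu$ with $R(\mu)\le\Ralg(\tau)+\eps$. Let $\mu'$ be $\mu$ plus a mass $\eps$ at $(1,0,p_0)$. We build the schedule one episode at a time. Given $u_n$, take the part of $\mu'$ with levels in $[u_n,u_{n-1})$, where $u_{-1}=\infty$. Let $\tau_n$ be its mass, and refine it to level $u_n$.

In the refined part, $p$ can be written as a measurable function of $m$ and a uniform seed. We approximate this function in probability by a continuous $\pi_n$. Since $J$ and $pD_u$ are bounded and continuous, we can arrange that, per unit of mass, the revenue changes by at most $\eps$ and the information at each level in $[\mmse((\tau+\eps)\bar J),u_n]$ changes by at most $\eps J_0/(2\tau+2\eps)$. Now define $u_{n+1}$ by~\eqref{eq:SE}, and stop at the first $N$ with $u_N\le\min\lev(\mu)$.

Every $\lambda_n$ is at most $(\tau+\eps)\bar J$. For $n<N$, condition~\eqref{eq:gradual} gives
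$$\lambda_{n+1}\ge J_{\mu'}(u_n)-\frac{\eps J_0}2\ge\snr(u_n)+\frac{\eps J_0}2=\lambda_n+\frac{\eps J_0}2\,.$$
So the schedule is valid and $N=O(1/\eps)$. Its episodes exhaust $\mu'$ and have total length $\tau+\eps$. Stopping at $T$ forfeits revenue at most $\bar p\eps d+O(N)$. By Proposition~\ref{pro:SE}, the regret is at most $(R(\mu)+C\eps)d+o(d)$. Rescaling $\eps$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:query}}\label{proof:query}

By Gram--Schmidt, we may assume that the queried vectors $f_i\in\reals^d$ are orthonormal, and likewise the $g_j\in\reals^T$. A redundant query is replaced by an arbitrary new direction.

For $\delta\ge0$ let $U=X\theta+\delta\xi$, with $\xi\sim\normal(0,\id_T)$ independent, and use $U_t$ in place of $\theta\cdot x_t$ in~\eqref{eq:model}. In this proof we take $\delta=d^{-2}$. Because $F'$ is bounded, this changes some sale with probability $O(T\delta)=o(1)$.

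We will attach a vector $b_i$ to each query $f_i$. At any moment, with sums over the queries made so far, put
\begin{align}\label{eq:state}
\gamma_i=f_i\cdot\theta\,,\qquad u^0=\|\theta\|^2+\delta^2\,,\qquad u=u^0-\sum_i\gamma_i^2\,,\qquad V=U-\sum_i\gamma_ib_i\,,\qquad Y=V/u\,.
\end{align}
Let $P_f^\perp$ and $P_g^\perp$ project onto the orthogonal complements of the vectors queried so far, and let $\theta^\perp=P_f^\perp\theta$.

\begin{proposition}\label{pro:rep}
On an enlarged probability space there are vectors $b_i\in\reals^T$ and $a_j\in\reals^d$ with the following property, for as long as $u>0$. Conditionally on $\theta$, $U$, the noises, the seeds, and the earlier vectors $a$ and $b$,
\begin{align}
P_g^\perp Xf_i&=P_g^\perp b_i\,,&b_i&\sim\normal\big(\gamma_iY,\,(1-\gamma_i^2/u)\,\id_T\big)\,,\label{eq:b}\\
P_f^\perp X^\sT g_j&=P_f^\perp a_j\,,&a_j&\sim\normal\big(\kappa_j\theta,\,\id_d-\theta^\perp(\theta^\perp)^\sT/u\big)\,,\qquad\kappa_j=g_j\cdot Y\,.\label{eq:a}
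\end{align}
Here $u$, $Y$ and the projections are evaluated just before the query.
\end{proposition}
The proof is in Appendix~\ref{app:rep}. The remaining components of the two products are known from earlier queries. Hence every query and price is a function of the seeds and of the earlier $a_j$, $b_i$ and $y_t$. The whole run is a function of
$$\Xi=\big(\theta,U,(z_t),(\omega_t),(a_j),(b_i)\big)\,.$$

We compare the law of $\Xi$ with a simpler one. For a \emph{deterministic} list $h=(u^0,(\gamma_i),(\kappa_j))$ with $\sum_i\gamma_i^2<u^0\le3$, let $\Q_h$ be the law under which
\begin{align}\label{eq:Q}
a_j=\kappa_j\theta+\zeta_j\,,\qquad U=\sum_i\gamma_ib_i+\Big(u^0-\sum_i\gamma_i^2\Big)^{1/2}b_0\,.
\end{align}
Here all $\zeta_j$ and $b_i$ are independent standard normal vectors, independent of $\theta$, the noises and the seeds. Under $\Q_h$ we define $u,V,Y$ by~\eqref{eq:state} from the numbers in $h$. The conditional law of $b_i$ given $U$ and the earlier vectors is again~\eqref{eq:b}. Thus, under either law, a query $f_i$ that moves $(u,Y)$ to $(u',Y')$ satisfies
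\begin{align}\label{eq:incr}
Y'-Y\sim\normal\big(0,(1/u'-1/u)\,\id_T\big)
\end{align}
conditionally on the variables listed in Proposition~\ref{pro:rep}. We write $Y_j$ for the value of $Y$ when $g_j$ is queried.

\begin{proposition}\label{pro:guess}
Let $\delta=d^{-2}$. There are an event $\cE$ with $\prob(\cE)\to1$ and a list $\hat h=(\hat u^0,(\hat\gamma_i),(\hat\kappa_j))$, both determined by $\Xi$, such that on $\cE$
\begin{align}\label{eq:match}
|\hat u^0-\|\theta\|^2|+\sum_i|\hat\gamma_i-f_i\cdot\theta|+\sum_j|\hat\kappa_j-g_j\cdot\hat Y_j|\le1/d\,,
\end{align}
where $\hat Y_j$ is computed from $\hat h$. Moreover, for any family of events $A_h$,
\begin{align}\label{eq:dom}
\prob\big(\cE\cap\{\Xi\in A_{\hat h}\}\big)\le d^{C(k+1)}\sup_h\Q_h(A_h)\,.
\end{align}
\end{proposition}
Proposition~\ref{pro:guess} is proved in Appendix~\ref{app:guess}. Since $k\log d=o(d)$, a bound that fails with $\Q_h$-probability at most $Ce^{-cd}$, uniformly in $h$, holds for $h=\hat h$ with $\prob$-probability tending to one. All concentration bounds below are of this kind. We drop the hats.

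\paragraph{Step 1: the empirical plan.} Let $v_t$ and $M_t$ be the values of $u$ and of $U_t-V_t$ when $p_t$ is posted, and let $\mu_d$ put mass $1/d$ on each $(v_t,M_t,p_t)$. Under $\Q_h$, the $v_t$ are deterministic and the $M_t\sim\normal(0,u^0-v_t)$ are independent.

Let $\cG_t$ be generated by $\theta$, all $a_j$, the seeds, the vectors $b_i$ issued before period $t$, and all variables $(U_s,z_s,(b_{i,s})_i)$ with $s<t$. Then $p_t$ is $\cG_t$-measurable, and under $\Q_h$ we have $U_t\sim\normal(M_t,v_t)$ given $\cG_t$. The Azuma--Hoeffding inequality and~\eqref{eq:dom} give, for each bounded continuous $\phi$,
\begin{align}\label{eq:plan}
\frac1d\sum_tp_ty_t=\int pD_v(p,m)\,\de\mu_d+o_P(1)\,,\qquad\int\Big(\phi(v,m)-\E_G\,\phi\big(v,\sqrt{u^0-v}\,G\big)\Big)\de\mu_d=o_P(1)\,.
\end{align}

Fix $w\in(0,1)$. Suppose that $u^0>w$ and that some query takes $u$ below $w$, and call the first such query \emph{critical}. Let $\Lambda=\sum_j\kappa_j^2$, summed over the queries $g_j$ that precede it. These objects are determined by $h$. We will show that in this case
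\begin{align}\label{eq:sandwich}
\snr(w)-o_P(1)\le\Lambda/d\le J_{\mu_d}(w)+o_P(1)\,.
\end{align}

Both inequalities use the following observation. Let $S$ be a vector of $O(d)$ independent, uniformly subgaussian entries, and let $S^L$ be $S$ clipped to $[-L,L]$. Given $\eps$, choose $L$ so that each entry of $S-S^L$ has second moment at most $\eps^2$. Suppose that the entries of $S$ remain independent given a $\sigma$-field $\cV$, and that $e$ is a $\cV$-measurable unit vector. Bernstein's inequality for $\|S-S^L\|^2$ and Hoeffding's inequality for $e\cdot S^L$ yield
\begin{align}\label{eq:proj}
e\cdot S\le\|\E[S^L|\cV]\|+C\eps\sqrt d
\end{align}
outside an event of probability $Ce^{-cd}$, where $c$ depends on $\eps$.

\paragraph{Step 2: the signal that is needed.} Let $e$ be the unit vector along $\sum_i\gamma_if_i$, summed up to and including the critical query. By~\eqref{eq:match},
$$e\cdot\theta\ge\Big(\sum_i\gamma_i^2\Big)^{1/2}-\frac1d\ge\sqrt{1-w}-o_P(1)\,.$$
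Let $\cV$ be generated by $U$, all $b_i$, the noises, the seeds, and the $a_j$ that precede the critical query. Then $e$ is $\cV$-measurable. Under $\Q_h$, this $\sigma$-field observes each entry of $\Theta$ separately, in Gaussian noise, with signal-to-noise ratio $\Lambda/d$. Hence $\|\E[\Theta^L|\cV]\|^2$ is a sum of $d$ independent bounded terms, each with mean at most $(\sqrt{1-\mmse(\Lambda/d)}+\eps)^2$.

Apply Hoeffding's inequality to this sum and~\eqref{eq:proj} to $S=\Theta$. Since $\eps$ is arbitrary, we get $\mmse(\Lambda/d)\le w+o_P(1)$. This is the first inequality in~\eqref{eq:sandwich}.

\paragraph{Step 3: the signal that is available.} We may assume $\Lambda>0$. Evaluate $u,V,Y$ just before the critical query, so that $u\ge w$. Let $e=\Lambda^{-1/2}\sum_j\kappa_jg_j$, which is a unit vector. By~\eqref{eq:match},
$$\sqrt\Lambda\le e\cdot Y-\Lambda^{-1/2}\sum_j\kappa_j\,g_j\cdot(Y-Y_j)+\frac1d\,.$$
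Expand the middle term in the increments~\eqref{eq:incr}. Each increment is multiplied by a partial sum of $\Lambda^{-1/2}\kappa_jg_j$. This sum is known before the increment and has a deterministic norm of at most one. Under $\Q_h$ the middle term is therefore centered normal with variance at most $1/w$, and so
\begin{align}\label{eq:Lam}
\sqrt{\Lambda/d}\le\frac{e\cdot V}{u\sqrt d}+o_P(1)\,.
\end{align}

Now let $\cV$ be generated by $\theta$, all $a_j$, the seeds, and the $b_i$ and $y_t$ that precede the critical query. Again $e$ is $\cV$-measurable. Under $\Q_h$, before conditioning on the sales, the entries of $V$ are independent $\normal(0,u)$. Each price is a function of observed quantities, so each sale contributes a likelihood factor that involves one entry of $V$. The entries thus remain independent given $\cV$.

For a period that has not been priced, $\E[V^L_t|\cV]=0$. For a priced period, $\E[V_t^L|\cV]$ is a bounded function of $(U_t-V_t,p_t,y_t)$. Given $\cG_t$, we have $U_t-V_t\sim\normal(M_t,v_t-u)$. By Lemma~\ref{lem:J}(d), the conditional second moment of $\E[V_t^L|\cV]$ given $\cG_t$ is at most
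$$\Big(u\sqrt{J(v_t,M_t,p_t;u)}+\eps\Big)^2\le u^2J(v_t,M_t,p_t;w)+C\eps\,.$$
Azuma's inequality gives $\|\E[V^L|\cV]\|^2\le u^2d\,J_{\mu_d}(w)+C\eps d$. Together with~\eqref{eq:proj} and~\eqref{eq:Lam}, this proves the second inequality in~\eqref{eq:sandwich}.

\paragraph{Step 4: conclusion.} Every subsequence has a further subsequence along which, almost surely, $u^0\to1$ and the errors in~\eqref{eq:plan} and~\eqref{eq:sandwich} vanish for a countable convergence-determining family of $\phi$ and all rational $w$. Then $(\mu_d)$ is tight, and each limit point $\mu$ is a plan.

If $w\in(\min\lev(\mu),1)$ is rational, then $\mu_d$ eventually has levels below $w$. So~\eqref{eq:sandwich} applies, and $J_\mu(w)\ge\snr(w)$ by upper semicontinuity. This extends to irrational $w$ because $J_\mu$ is nonincreasing and $\snr$ is continuous. Hence $\mu$ is gradual, and the limiting revenue is at most $\tau r^*-\Ralg(\tau)$. As revenues are bounded, the same bound holds in expectation.

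\subsection{Proof of Theorem~\ref{thm:bayes}}\label{proof:bayes}

Call a policy \emph{probing} if in each period, according to an independent coin of probability $d^{-1/2}$, it posts $p_0$. Any policy can be made probing by running it only on the other periods. This costs $O(\sqrt d)$ in expected revenue.

In this subsection, let $m_t=\E[\theta|\cH_t]$, $v_t=(1-\|m_t\|^2)_+$ and $M_t=m_t\cdot x_t$. Let $\nu^d$ be the image of Lebesgue measure on $(0,\tau]$ under $s\mapsto(s,v_t,M_t,p_t)$, where $t=\min(\lceil sd\rceil,T)$.

\begin{proposition}\label{pro:law}
For any sequence of probing policies, every subsequence has a further subsequence along which the following hold almost surely. The measures $\nu^d$ are tight, and
$$\frac1d\sum_tp_ty_t-\int pD_v(p,m)\,\de\nu^d\to0\,.$$
For any limit point $\de s\,\nu_s(\de v,\de m,\de p)$, put $\cK_s=\int_0^sK_{\nu_{s'}}\de s'$. Then $\cK_s\le\varphi$ on $[0,1]$ for every $s$. Further, for almost every $s$, under $\nu_s$ we have
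$$v=w_s\equiv\min\{w:\,\cK_s(w)=\varphi(w)\}\,,\qquad m\sim\normal(0,1-w_s)\,.$$
\end{proposition}
We prove Proposition~\ref{pro:law} in Appendix~\ref{app:law}. Note that $w_s$ is nonincreasing, since $\cK_s$ increases with $s$ and stays below $\varphi$.

\paragraph{Lower bound.} For any limit point, $\mu=\int_0^\tau\nu_s\,\de s$ is a plan with $K_\mu=\cK_\tau\le\varphi$. Equality holds at every $w_s$, and hence on $\lev(\mu)$. For $u\in\lev(\mu)$ and $w\ge u$ we get $K_\mu(u)-K_\mu(w)\ge\varphi(u)-\varphi(w)$, which is~\eqref{eq:feasible}. So the limiting revenue is at most $\tau r^*-\Ropt(\tau)$.

\paragraph{Upper bound.} Let $\mu$ be feasible, let $\eps>0$, and choose $N$ with $\tau\bar J/N<\eps J_0$. Split $\mu$, in order of decreasing level, into $N$ parts of equal mass, dividing any atom of the level proportionally. Let $u_n\in\lev(\mu)$ be the lowest level in the support of part $n$, and let $\mu_n$ be this part refined to $u_n$.

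The policy posts $p_0$ for $\eps d$ periods. It then runs episodes $n=1,\dots,N$ of length $\tau d/N$ until the horizon ends, probing throughout. In episode $n$ it forms $G_t=M_t/\|m_t\|$, which is standard normal given $\cH_t$. If $m_t=0$, it draws $G_t$ afresh. It sets
$$\widetilde G_t=\varrho\,G_t+\sqrt{1-\varrho^2}\,G'\,,\qquad\varrho^2=\min\Big\{1,\frac{1-u_n}{1-v_t}\Big\}\,,$$
with $\varrho=0$ if $u_n=1$. It draws $p_t$ from the conditional law under $\mu_n$ of $p$ given $m=\sqrt{1-u_n}\,\widetilde G_t$.

Given $\cH_t$, the law of $(\widetilde G_t,p_t)$ is fixed, and $G_t=\varrho\,\widetilde G_t+\sqrt{1-\varrho^2}\,G''$. So the conditional law of $(v_t,\sqrt{1-v_t}\,G_t,p_t)$ is a weakly continuous function of $v_t$. When $v_t\le u_n$, it is the normalized refinement of $\mu_n$ to level $v_t$. By the martingale law of large numbers, in any limit point, $\nu_s$ is the normalized refinement of $\mu_n$ to level $w_s$ for almost every time $s$ of episode $n$ with $w_s\le u_n$. During the opening phase, $\nu_s$ is a refinement of the point $(1,0,p_0)$.

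We claim that $w_s\le u_n$ at the starting time $s$ of each episode $n$. Suppose that this holds for the earlier episodes, but that $w=w_s>u_n$. Take $u\in(u_n,w)$. The opening phase has supplied information at least $\eps J_0$ at level $u$, and each part $i<n$ has supplied its full contribution to $J_\mu(u)$. Part $n$ contributes at most $\tau\bar J/N$ to $J_\mu(u)$, and later parts contribute nothing. The total supply by time $s$ therefore exceeds $J_\mu(u)$. Integrating over $u$ and using~\eqref{eq:feasible},
$$\cK_s(u_n)-\cK_s(w)>\varphi(u_n)-\varphi(w)\,.$$
Since $\cK_s(w)=\varphi(w)$, this contradicts $\cK_s\le\varphi$ and proves the claim.

Each episode thus earns the revenue of its part of $\mu$, except for a mass $\eps$ that is cut off by the horizon. The regret is at most $(R(\mu)+\bar p\eps)d+o(d)$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $\mu$ be feasible and let $w\in(\min\lev(\mu),1)$. Let $u$ be the largest point of $\lev(\mu)$ with $u\le w$. Shrinking the interval in~\eqref{eq:feasible} to its left endpoint gives $u>0$ and $J_\mu(u+)\ge\snr(u)=1/u-1$. If $u=w$, then $J_\mu(w)\ge\snr(w)$ by monotonicity. Otherwise, $\mu$ has no level in $(u,w]$, and Lemma~\ref{lem:J}(c) gives
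$$wJ_\mu(w)\ge uJ_\mu(u+)\ge1-u>1-w=w\,\snr(w)\,.$$
So $\mu$ is gradual, and $\Ropt=\Ralg$.

The normal prior gives $\Omega_d$ probability tending to one, so Theorem~\ref{thm:bayes} implies the minimax lower bound. For the upper bound, $\chi_\lambda(z)=z/(1+\lambda)$ is linear. PMP therefore commutes with rotations of the features, and its regret depends on $\theta$ only through $\|\theta\|$. For any sequence $\sigma_d\to1$, Proposition~\ref{pro:SE} applies to $\theta=\sigma_d\Theta/\|\Theta\|$. The bound of Theorem~\ref{thm:upper} thus holds uniformly on $\Omega_d$.

\subsection{Proof of Theorem~\ref{thm:sparse}}

We first recall the scalar all-or-nothing calculation~\cite{RXZ19}. Take $\lambda=2x\ell$ with $x>0$, and condition on $\Theta_1=\rho^{-1/2}$. The posterior log-odds of this value against zero are $(x-1)\log(1/\rho)+O_P(\sqrt{\log(1/\rho)})$, and the posterior probability of $-\rho^{-1/2}$ vanishes. By symmetry, $1-\mmse(\lambda)$ is the conditional mean of the difference between the posterior probabilities of the two signs. It tends to $0$ for $x<1$ and to $1$ for $x>1$. Hence
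\begin{align}\label{eq:aon}
\snr(u)/\ell\to2\qquad\text{for each }u\in(0,1)\,.
\end{align}
By Lemma~\ref{lem:J}, $I(p)=\frac12\int_0^1J(1,0,p;u)\,\de u>J_1(p)/2$. Since $\Delta>0$, this gives the strict inequality in the theorem.

\paragraph{Upper bounds.} Fix $p$ and $\eps\in(0,1)$. Put a mass $A\ell$ at $(1,0,p)$, and put the remaining mass at a small level $\eta$, with prices that maximize expected revenue. As $\eta\to0$, the regret divided by $\ell$ tends to $A\Delta(p)$. Both choices of $A$ below are at most $B$.

If $A=2(1+\eps)/J_1(p)$, then $J_\mu\ge2(1+\eps)\ell\ge\snr(\eta)$ for small $\rho$, and the plan is gradual. Now let $A=(1+\eps)/I(p)$. Since $J_\mu$ is nonincreasing, its average over $[\eta,w]$ is at least its average over $[\eta,1]$. The latter exceeds $(2+\eps)\ell$ for small $\eta$. By~\eqref{eq:aon}, the plan is feasible for small $\rho$.

\paragraph{Lower bounds.} Let $\mu$ be a weak limit of $\mu_\rho/\ell$, where the $\mu_\rho$ are feasible plans. Let $\mu^1$ be its part at level $1$. Every level contributes nonnegative regret, so $R(\mu)\ge\int\Delta\,\de\mu^1$. If $\mu=\mu^1$, then $R(\mu)\ge B\min\Delta$, which exceeds both claimed values.

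Otherwise, take $u<1$ in $\lev(\mu)$. It is a limit of points of $\lev(\mu_\rho)$. Condition~\eqref{eq:feasible} with $w=1$, together with~\eqref{eq:aon} and Fatou's lemma, gives $K_\mu(u)\ge1-u$. By convexity, $K(1,0,p;u)\le(1-u)I(p)$. Therefore
$$1\le\int I\,\de\mu^1+\frac{\bar J}2\,\mu\{u<v<1\}\,.$$
Letting $u$ approach the supremum of $\lev(\mu)\cap[0,1)$ within this set, we obtain $\int I\,\de\mu^1\ge1$. So $R(\mu)\ge\min\Delta/I$.

If the $\mu_\rho$ are gradual, then~\eqref{eq:aon} and upper semicontinuity give $J_\mu(u)\ge2$ for all $u<1$ close to $1$. Letting $u\uparrow1$ gives $\int J_1\,\de\mu^1\ge2$, and so $R(\mu)\ge\min2\Delta/J_1$.

\section{Conclusion}
When the numbers of sales and features are comparable, the choice between earning and learning reduces to a variational problem in which prices buy Fisher information. A linear-time policy can follow any plan that has enough information at every level, and $o(d/\log d)$ matrix--vector products allow nothing better. Unlimited computation also lets the seller jump across levels. This is worth nothing for Gaussian coefficients with log-concave noise, and it lowers the leading term of the regret for sparse coefficients.

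Several questions remain. Our results assume Gaussian features and known distributions of noise and coefficients, and they give no rate for the $o(d)$ error. It would be useful to extend them to general covariance and to $s_0=o(d)$ without an iterated limit. We also do not know whether a polynomial-time policy outside the query model can beat $\Ralg$.

\appendix

\section{Proof of Proposition~\ref{pro:rep}}\label{app:rep}

Append the column $\xi$ to $X$, the entry $\delta$ to $\theta$, and a zero entry to each $f_i$. Then $U=X\theta$ and $u=\|\theta^\perp\|^2$. We construct $a_j$ in $\reals^{d+1}$, and the policy ignores its last entry.

Proceed by induction on the queries. Each query is determined by the variables on which we condition. The conditional law of $X$ is therefore that of a standard Gaussian matrix subject to linear constraints, which fix $X\theta$ and the earlier products. By the earlier instances of~\eqref{eq:b},
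$$P_g^\perp X\theta^\perp=P_g^\perp\Big(U-\sum_i\gamma_iXf_i\Big)=P_g^\perp V\,.$$
So, with $W$ an independent standard Gaussian matrix, $P_g^\perp XP_f^\perp$ has the conditional law of
$$P_g^\perp\Big[Y(\theta^\perp)^\sT+W\big(P_f^\perp-\theta^\perp(\theta^\perp)^\sT/u\big)\Big]\,.$$
Multiplying by $f_i$ on the right, or by $g_j^\sT$ on the left, gives the laws claimed for $P_g^\perp b_i$ and $P_f^\perp a_j$. Under the laws~\eqref{eq:b} and~\eqref{eq:a}, the remaining components of $b_i$ and $a_j$ are independent of these projections. We draw them with fresh randomness, which does not affect the conditional law of $X$.

Finally, delete the last entry of each $a_j$. The conditional laws do not depend on the deleted entries, so they remain valid.

\section{Proof of Proposition~\ref{pro:guess}}\label{app:guess}

We always have $u\ge\delta^2$. By~\eqref{eq:incr}, $\E[\|Y\|^2|\theta]\le T/\delta^2$ at every moment. Thus, when $\|\theta\|^2\le2$, each of $U$, $a_j$ and $b_i$ has conditional second moment $O(d^5)$. Let $\cE$ be the event that $\|\theta\|^2\le2$ and all these vectors have norm at most $d^4$. Markov's inequality and a union bound give $\prob(\cE)\to1$.

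To define $\hat h$, round $u^0$ up, and round each $\gamma_i$ and $\kappa_j$ toward zero, to multiples of $d^{-A}$. Here $A$ is a large constant. On $\cE$ we have $\delta^2\le u\le\hat u\le3$ at every moment, and all quantities in~\eqref{eq:state}--\eqref{eq:a} are bounded by a power of $d$ that does not depend on $A$. So~\eqref{eq:match} holds for large $A$, and $\hat h$ takes at most $d^{C(k+1)}$ values on $\cE$.

Given $\theta$, the noises and the seeds, the density of $(U,(a_j),(b_i))$ is a product of $k+1$ conditional Gaussian densities under both $\prob$ and $\Q_h$. We compare these factors on $\cE\cap\{\hat h=h\}$.
\begin{itemize}
\item The factors for $U$ and $b_i$ have the same form under both laws, with exact or rounded parameters. All their variances are at least $\delta^2/3$. For large $A$, rounding changes each of them by a factor of at most $2$.
\item The covariance in~\eqref{eq:a} is at most $\id_d$ and has determinant $\delta^2/u$. So the factor for $a_j$ is at most $\sqrt3/\delta$ times the density of $\normal(\kappa_j\theta,\id_d)$. That density is at most twice the density of $\normal(\hat\kappa_j\theta,\id_d)$.
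\end{itemize}
Hence $\de\prob/\de\Q_h\le(4/\delta)^{k+1}$ on this event. Summing over the values of $\hat h$ proves~\eqref{eq:dom}.

\section{Proof of Proposition~\ref{pro:SE}}\label{app:SE}

Here $T$ denotes the total length of the episodes. Write $S\approx S'$ if $\|S-S'\|=o_P(\sqrt d)$, and extend $M^n=X\hth^n-u_ng^{n-1}$ to all periods. In episode $n$ we have $M_t^n=\hth^n\cdot x_t$.

The policy queries $g^0,\hth^1,g^1,\hth^2,\dots$. Let $g_0,f_1,g_1,f_2,\dots$ be the Gram--Schmidt vectors, and apply Proposition~\ref{pro:rep} with $\delta=0$. We can write
$$b_i=\gamma_iY+(1-\gamma_i^2/u)^{1/2}\zeta_i'\,,\qquad a_j=\kappa_j\theta+\big(\id-\theta^\perp(\theta^\perp)^\sT/u\big)\zeta_j\,,$$
where $\zeta'_i,\zeta_j$ are independent standard normal vectors, independent of $\Theta$, $U$, the noises and the seeds.

\paragraph{A reference process.} Let $\bar\gamma_i=\sqrt{u_{i-1}-u_i}$ and $\bar\kappa_j=\sqrt{d(\lambda_{j+1}-\lambda_j)}$. Build $\bar b_i$ from $\zeta_i'$ by the same recursion, using $\bar\gamma_i$ and starting from $\bar U=U/\|\theta\|$ at level $1$. Let $\bar a_j=\bar\kappa_j\Theta/\sqrt d+\zeta_j$. These vectors have the law~\eqref{eq:Q}. Put
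$$\bar M^n=\sum_{i\le n}\bar\gamma_i\bar b_i\,,\qquad\bar V^n=\bar U-\bar M^n\,,\qquad\bar Z^{n+1}=d^{-1/2}\sum_{j\le n}\bar\kappa_j\bar a_j\,,$$
and compute prices, sales, scores $\bar g^n$ and estimates $\bar\theta^n$ from them as in Algorithm~\ref{alg}. In this process the periods are independent, and so are the coordinates.

We have $\sqrt d\,\bar\theta^n=\E[\Theta|\bar a_0,\dots,\bar a_{n-1}]$. By Lemma~\ref{lem:J}(d) and~\eqref{eq:incr}, for every $n\ge i$, the vector $\bar g^i$ is the conditional mean of $\bar V^n/u_n$ given $\bar b_1,\dots,\bar b_i$, the seeds, and the sales through episode $i$. The law of large numbers and~\eqref{eq:SE} now give, for $i\le n$,
\begin{align}
\bar\theta^i\cdot\bar\theta^n&\to1-u_i\,,&\bar g^i\cdot\bar g^n/d&\to\lambda_{i+1}\,,\nonumber\\
\bar\theta^i\cdot\theta&\to1-u_i\,,&\bar g^i\cdot\bar V^n/d&\to u_n\lambda_{i+1}\,,\nonumber\\
\bar\theta^n\cdot\bar Z^i/\sqrt d&\to\lambda_i\,,&\bar g^n\cdot\bar M^i/d&\to0\,,\label{eq:table}\\
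\bar\theta^i\cdot\bar Z^n/\sqrt d&\to\lambda_n(1-u_i)+\lambda_iu_i\,,&\bar g^i\cdot\bar M^n/d&\to\lambda_{i+1}(u_i-u_n)\,.\nonumber
\end{align}
The last line follows from the others by splitting $\bar Z^n=\bar Z^i+(\bar Z^n-\bar Z^i)$ and $\bar M^n=\bar M^i+\bar V^i-\bar V^n$.

\paragraph{The induction.} We show, query by query, that $\gamma_i-\bar\gamma_i=o_P(1)$, $\kappa_j-\bar\kappa_j=o_P(\sqrt d)$, $M^n\approx\bar M^n$ and $Z^n\approx\bar Z^n$. The first two statements imply $b_i\approx\bar b_i$ and $a_j\approx\bar a_j$. The coordinatewise maps of the algorithm grow at most linearly. They are continuous at almost every point of the reference law, because $z_t$ has a density. By uniform integrability they preserve the relation $\approx$. We also use $\|X\|_{\rm op}=O_P(\sqrt d)$.

Suppose that the claims hold up to $M^n$. Then $g^j\approx\bar g^j$ for $j\le n$. By~\eqref{eq:table}, the differences $g^j-g^{j-1}$ are asymptotically orthogonal, with norms asymptotic to $\bar\kappa_j$. Hence $g^n\approx\sum_{j\le n}\bar\kappa_jg_j$ and $\kappa_n=g_n\cdot Y=\bar\kappa_n+o_P(\sqrt d)$. Equation~\eqref{eq:a} gives $P_f^\perp Z^{n+1}\approx P_f^\perp\bar Z^{n+1}$. For the remaining directions, $1\le i\le n$,
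$$\frac{\hth^i\cdot Z^{n+1}}{\sqrt d}=\frac{(M^i+u_ig^{i-1})\cdot g^n}d+\lambda_{n+1}\hth^i\cdot\hth^n\to u_i\lambda_i+\lambda_{n+1}(1-u_i)\,.$$
This matches~\eqref{eq:table}. The Gram matrix of the $\hth^i$ has a nonsingular limit, so $Z^{n+1}\approx\bar Z^{n+1}$.

In the same way, \eqref{eq:table} now gives $\|\hth^{n+1}-\sum_{i\le n+1}\bar\gamma_if_i\|=o_P(1)$ and $\gamma_{n+1}-\bar\gamma_{n+1}=o_P(1)$. Equation~\eqref{eq:b} gives $P_g^\perp M^{n+1}\approx P_g^\perp\bar M^{n+1}$. For $j\le n$,
$$\frac{g^j\cdot M^{n+1}}d=\Big(\frac{Z^{j+1}}{\sqrt d}-\lambda_{j+1}\hth^j\Big)\cdot\hth^{n+1}-u_{n+1}\frac{g^j\cdot g^n}d\to\lambda_{j+1}(u_j-u_{n+1})\,.$$
This again matches~\eqref{eq:table}, so $M^{n+1}\approx\bar M^{n+1}$ and the induction is complete.

The revenue of each episode is therefore within $o_P(d)$ of that in the reference process, where the law of large numbers applies.

\section{Proof of Proposition~\ref{pro:law}}\label{app:law}

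Let $Z_\lambda=\lambda\Theta+W_\lambda$, where $W$ is an independent standard Brownian motion in $\reals^d$. The policy does not see $Z$. Let $\cH_{t,\lambda}$ be generated by $\cH_t$ and $Z$ up to time $\lambda$. Denote by $m_{t,\lambda}$ and $C_{t,\lambda}$ the mean and covariance of $\theta$ given $\cH_{t,\lambda}$, and put $u_{t,\lambda}=(1-\|m_{t,\lambda}\|^2)_+$.

In this appendix, $o(1)$ denotes a quantity whose expected absolute value tends to zero on average over $t$, both at $\lambda=0$ and on average over $\lambda$ in any bounded interval. Since $\|\theta\|^2\to1$ in $L^1$, Jensen's inequality gives $\|m_{t,\lambda}\|^2=1-u_{t,\lambda}+o(1)$.

Let $\cL_{t,\lambda}$ be the logarithm of the integral of $\exp(\Theta\cdot Z_\lambda-\lambda\|\Theta\|^2/2)$ against the law of $\Theta$ given $\cH_t$, with $Z_\lambda$ held fixed. The standard filtering identities (see, e.g.,~\cite{EM22}) state that, for a Brownian motion $\widetilde W$ depending on $t$,
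\begin{align}\label{eq:filter}
\de m_{t,\lambda}=\sqrt d\,C_{t,\lambda}\,\de\widetilde W_\lambda\,,\qquad\de\cL_{t,\lambda}=\sqrt d\,m_{t,\lambda}\cdot\de\widetilde W_\lambda+\frac d2\|m_{t,\lambda}\|^2\,\de\lambda\,.
\end{align}

\paragraph{Step 1: $\|C_{t,\lambda}\|_F^2=o(1)$.} The first identity gives $\int_0^\infty\E\|C_{t,\lambda}\|_F^2\,\de\lambda\le1/d$. It remains to treat $\lambda=0$. Let $c(\sigma)=\E\,\partial_mD(p_0,\sigma G)$, which is bounded, and is continuous and positive at $\sigma=1$. Condition on $\cH_t$ and on a probe in period $t$. Then
$$\E\|m_{t+1}-m_t\|^2\ge\E_{x_t}\big\|\E_\theta[(\theta-m_t)D(p_0,\theta\cdot x_t)]\big\|^2\ge\big\|\E_\theta[c(\|\theta\|)(\theta-m_t)\theta^\sT]\big\|_F^2\,.$$
The first inequality is Cauchy--Schwarz. The second projects onto linear functions of $x_t$ and uses Gaussian integration by parts. As $\|\theta\|\to1$ with bounded moments, the right side is at least $\frac12c(1)^2\|C_{t,0}\|_F^2-o(1)$. The martingale increments satisfy $\sum_t\E\|m_{t+1}-m_t\|^2\le1$, while the expected number of probes tends to infinity. The claim follows.

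\paragraph{Step 2: the probability of a sale.} Let $\theta,\theta'$ be independent draws given $\cH_{t,\lambda}$, and abbreviate $m=m_{t,\lambda}$ and $u=u_{t,\lambda}$. By Step 1, both $m\cdot(\theta-m)$ and $(\theta-m)\cdot(\theta'-m)$ are $o(1)$. So $\|\theta-m\|^2=u+o(1)$ and $\|\theta-\theta'\|^2=2u+o(1)$. Conditioning $m\cdot(\theta-m)$ on $\cH_{t,\lambda'}$ also gives
\begin{align}\label{eq:mono}
u_{t,\lambda}-u_{t,\lambda'}=\|m_{t,\lambda'}-m_{t,\lambda}\|^2+o(1)\,,\qquad\text{uniformly in }\lambda'>\lambda\,.
\end{align}

For real $a$, the conditional characteristic function $\phi(a)=\E_\theta\,e^{{\rm i}a(\theta-m)\cdot x_t}$ satisfies
$$\E_{x_t}\phi(a)=\E_\theta\,e^{-a^2\|\theta-m\|^2/2}\,,\qquad\E_{x_t}|\phi(a)|^2=\E_{\theta,\theta'}\,e^{-a^2\|\theta-\theta'\|^2/2}\,.$$
Hence $\phi(a)=e^{-a^2u/2}+o(1)$; this is the argument of Diaconis and Freedman~\cite{DF84}. Second moments are bounded in mean, so the conditional law of $(\theta-m)\cdot x_t$ is within $o(1)$ of $\normal(0,u)$ in bounded Lipschitz distance. The functions $D(p,\cdot)$ are uniformly Lipschitz. Therefore, however the price is chosen,
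\begin{align}\label{eq:q}
q_{t,\lambda}\equiv\prob(y_t=1\,|\,\cH_{t,\lambda},x_t,\omega_t)=D_{u_{t,\lambda}}(p_t,M_t+\xi\cdot x_t)+o(1)\,,\qquad\xi=m_{t,\lambda}-m_t\,.
\end{align}

We next show that the price is nearly independent of $\xi\cdot x_t$. Condition on $\cH_t$ and let $\xi'$ be an independent copy of $\xi$. The covariance of $\xi$ is at most $C_{t,0}$, so $\E(\xi\cdot\xi')^2\le\|C_{t,0}\|_F^2$. In $L^2(x_t,\omega_t)$, the functions $e_\xi=e^{{\rm i}a\xi\cdot x_t}-e^{-a^2\|\xi\|^2/2}$ satisfy $|\langle e_\xi,e_{\xi'}\rangle|\le a^2|\xi\cdot\xi'|$. We bound the norm of the operator $\E[e_\xi\otimes e_\xi^*]$ by its Hilbert--Schmidt norm. For any function $b=b(M_t,p_t)$ with $|b|\le1$, this gives
$$\E_\xi|\langle b,e_\xi\rangle|^2\le\big(\E|\langle e_\xi,e_{\xi'}\rangle|^2\big)^{1/2}\le a^2\|C_{t,0}\|_F=o(1)\,.$$

On any compact set, $(u,m,p,y)\mapsto H(D_u(p,m+y))$ is a uniform limit of finite sums of terms $b_0(u)b(m,p)e^{{\rm i}ay}$, and the sums can be taken bounded by $1$ everywhere. To see this, cut off in $m$, periodize in $y$, and apply the Stone--Weierstrass theorem. Thus, in the conditional mean of $H(q_{t,\lambda})$ given $\cH_{t,\lambda}$, we may replace $\xi\cdot x_t$ by $\|\xi\|G$ at a cost $o(1)$. By~\eqref{eq:mono}, $\|\xi\|^2=v_t-u_{t,\lambda}+o(1)$. Lemma~\ref{lem:J}(b) now yields
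\begin{align}\label{eq:gain}
\E\big[H(q_{t,0})-H(q_{t,\lambda})-K(v_t,M_t,p_t;u_{t,\lambda})\,\big|\,\cH_{t,\lambda}\big]=o(1)\,.
\end{align}

\paragraph{Step 3: two expressions for the likelihood.} By Bayes' rule, $\cL_{t+1,\lambda}-\cL_{t,\lambda}$ is the log-probability of $y_t$ under $q_{t,\lambda}$ minus its log-probability under $q_{t,0}$. In its own filtration, each log-probability has conditional mean $-H(q)$ and bounded conditional variance. Summing over periods, and using~\eqref{eq:gain} and the orthogonality of martingale differences,
$$\frac{\cL_{t,\lambda}-\cL_{1,\lambda}}d=\frac1d\sum_{t'<t}K(v_{t'},M_{t'},p_{t'};u_{t',\lambda})+o(1)\,.$$
On the other hand, \eqref{eq:filter} gives $\cL_{t,\lambda}/d=\frac12\int_0^\lambda(1-u_{t,\lambda'})\,\de\lambda'+o(1)$, and $u_{1,\lambda}\to\mmse(\lambda)$. Let $u_d(s,\lambda)=u_{t,\lambda}$ for $t=\min(\lceil sd\rceil,T)$, and let $\Gamma_d(s,\lambda)=\frac12\int_0^\lambda u_d(s,\lambda')\,\de\lambda'$. We obtain
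\begin{align}\label{eq:approxHJ}
\Gamma_d(s,\lambda)=\frac12\int_0^\lambda\mmse(\lambda')\,\de\lambda'-\int_{s'\le s}K\big(v,m,p;u_d(s',\lambda)\big)\,\de\nu^d+o(1)\,.
\end{align}

\paragraph{Step 4: passing to the limit.} Given $\cH_t$, we have $M_t\sim\normal(0,\|m_t\|^2)$, and~\eqref{eq:q} gives the probability of a sale. The martingale law of large numbers then yields, almost surely along a subsequence, tightness, the revenue formula, and $m\sim\normal(0,1-v)$ given $(s,v)$ in every limit. Along a further subsequence, the errors in~\eqref{eq:mono} and~\eqref{eq:approxHJ} vanish almost surely in $L^1_{\rm loc}$. Fix such a sample path and a subsequence on which $\nu^d\to\nu$.

The functions $\Gamma_d$ are uniformly Lipschitz in $\lambda$. By~\eqref{eq:approxHJ}, they are asymptotically equal in $L^1_{\rm loc}$ to functions that are uniformly Lipschitz in $s$. By the Kolmogorov--Riesz theorem, a subsequence converges in $L^1_{\rm loc}$ to a Lipschitz function $\Gamma$. Since $0\le u_d\le1$, the approximate monotonicity~\eqref{eq:mono} gives, for all $L,\eps>0$,
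$$\limsup_d\int_0^\tau\!\!\int_0^L\Big|u_d(s,\lambda)-\frac2\eps\big(\Gamma_d(s,\lambda+\eps)-\Gamma_d(s,\lambda)\big)\Big|\,\de\lambda\,\de s\le\tau\eps\,.$$
Hence $u_d\to u\equiv2\partial_\lambda\Gamma$ in $L^1_{\rm loc}$, and $u$ is nonincreasing in $\lambda$.

The function $K$ is bounded, continuous, and Lipschitz in its last argument, and the $s$-marginal of $\nu^d$ is Lebesgue measure. Approximating $u$ in $L^1$ by continuous functions, we can pass to the limit in~\eqref{eq:approxHJ}. This gives
\begin{align}\label{eq:HJ}
\partial_s\Gamma=-K_{\nu_s}(2\partial_\lambda\Gamma)\quad\text{a.e.}\,,\qquad\Gamma(0,\lambda)=\frac12\int_0^\lambda\mmse(\lambda')\,\de\lambda'\,,\qquad\Gamma(s,0)=0\,.
\end{align}
The same argument, applied to~\eqref{eq:mono} at $\lambda=0$, shows that $v\ge u(s,\lambda)$ holds $\nu$-almost everywhere, for almost every $\lambda$.

\paragraph{Step 5: solving the equation.} Define
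$$\widehat\Gamma(s,\lambda)=\min_{0\le w\le1}\Big\{\varphi(w)-\cK_s(w)+\frac{\lambda w}2\Big\}\,.$$
This function is Lipschitz, and concave in $\lambda$. At $s=0$ the minimizer is $\mmse(\lambda)$, so $\widehat\Gamma(0,\cdot)=\Gamma(0,\cdot)$. For almost every $s$ we have $\partial_s\cK_s(w)=K_{\nu_s}(w)$ for all $w$ at once, because these functions are uniformly Lipschitz in $w$. By the envelope theorem, almost everywhere, $\hat u=2\partial_\lambda\widehat\Gamma$ is the minimizer and $\partial_s\widehat\Gamma=-K_{\nu_s}(\hat u)$.

We show that $\Gamma=\widehat\Gamma$ by a version of the classical uniqueness argument for semiconcave solutions~\cite[Section 3.3]{Eva10}. The function $E=|\Gamma-\widehat\Gamma|$ is bounded and Lipschitz. Almost everywhere it satisfies
$$\partial_sE=c\,\partial_\lambda E\,,\qquad c(s,\lambda)=\int_0^1J_{\nu_s}\big(a\,u(s,\lambda)+(1-a)\,\hat u(s,\lambda)\big)\,\de a\,.$$
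Here $0\le c\le\bar J$, and $c$ is nondecreasing in $\lambda$ because $J_{\nu_s}$, $u$ and $\hat u$ are nonincreasing. Integration by parts gives $\int_0^\infty c\,\partial_\lambda(Ee^{-\lambda})\,\de\lambda\le0$. Consequently,
$$\frac{\de}{\de s}\int_0^\infty Ee^{-\lambda}\,\de\lambda\le\bar J\int_0^\infty Ee^{-\lambda}\,\de\lambda\,,$$
and Gronwall's inequality gives $E=0$.

Now $\widehat\Gamma(s,0)=\Gamma(s,0)=0$ says that $\cK_s\le\varphi$. As $\lambda\downarrow0$, the minimizer tends to the smallest minimizer at $\lambda=0$, which is $w_s$. So $v\ge w_s$ holds $\nu$-almost everywhere.

Conversely, fix a rational $s'$. Since $\cK_\tau(w_{s'})\le\varphi(w_{s'})=\cK_{s'}(w_{s'})$, we have $K(v,m,p;w_{s'})=0$ for $\nu$-almost every point with $s>s'$. Because $J$ is positive, this means $v\le w_{s'}$. The monotone function $w_s$ is continuous at almost every $s$, and letting $s'\uparrow s$ gives $v\le w_s$. The proof is complete.

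\section{Proof of Lemma~\ref{lem:J}}\label{app:J}

Fix $p$, and let $P(u,m)$ stand for either $D_u(p,m)$ or $1-D_u(p,m)$. For $u>0$ it is smooth, positive and strictly monotone in $m$, and $\partial_uP=\frac12\partial_m^2P$. Sums below are over the two choices of $P$.

We start with (d). Differentiating the normal density gives
\begin{align}\label{eq:tweedie}
\partial_m\log P=\frac{\E[V|y]}u\,,\qquad-\partial_m^2\log P=\frac1u-\frac{{\rm Var}(V|y)}{u^2}\,.
\end{align}
The second moment of the score is $\sum(\partial_mP)^2/P$, which is the integrand in~\eqref{eq:J}. We have $P\ge ce^{-Cm^2}$, uniformly in $p$ and locally uniformly in $u$, and $\E[e^{V^2/(4u)}|y]\le\sqrt2/P$. So $\psi_u$ grows at most linearly, and all derivatives of $\log P$ grow at most polynomially. Similarly, for $Z=\lambda\Theta_1+\sqrt\lambda\,G$, Jensen's inequality gives $\E[e^{G^2/4}|Z=z]\le\exp((z^2+\lambda^2)/(2\lambda))$. Hence $\chi_\lambda$ grows at most linearly. Continuity follows by dominated convergence.

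For (a), continuity and positivity are clear. Cauchy--Schwarz and Assumption~\ref{ass:noise} give
$$(\partial_mD_u)^2\le\bar J\,\E\big[D(1-D)(p,m+\sqrt u\,G)\big]\le\bar JD_u(1-D_u)\,.$$
For $u'<u$, the pair $(\partial_mP,P)$ at level $u$ is a Gaussian average of the same pair at level $u'$. The function $(a,b)\mapsto a^2/b$ is convex, so $J$ is nonincreasing in $u$. Equality in Jensen's inequality would force $\log P(u',\cdot)$ to be affine. This is impossible for a nonconstant function that is bounded above.

For (b) and (c), we use the identity
$$\frac{\de}{\de u}\E\,\Phi(u,m+\sqrt{v-u}\,G)=\E\big[(\partial_u-\tfrac12\partial_m^2)\Phi\big](u,m+\sqrt{v-u}\,G)\,,$$
which the growth bounds justify for the following two choices. With $\Phi=H(D_u)$, the right side is $J/2$. This proves (b), the case $u=0$ following by continuity. With $\Phi=\sum(\partial_mP)^2/P$, we get
$$-\partial_uJ=\E\sum P\,(\partial_m^2\log P)^2\,.$$
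Also $J=\E\sum P\,(-\partial_m^2\log P)$, because $\sum\partial_m^2P=0$. If $F$ and $1-F$ are log-concave, then so is $P$, by Pr\'ekopa's theorem. Together with~\eqref{eq:tweedie}, this gives $0\le-\partial_m^2\log P\le1/u$. Therefore $-\partial_uJ\le J/u$, which is (c).

\end{document}
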